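# Dimension-free decomposition with branch-and-cut trees for stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a second-stage integer program is partly solved by branch-and-cut at a fixed first-stage decision, each leaf of the tree supplies an affine function of that decision. The least of these functions bounds the value function from below. We study how many such trees a decomposition method needs. Suppose that the first-stage feasible set is convex with radius $R$, and that the leaf slopes of each tree have norm at most $G$ and Gaussian width at most $w$. For two-stage programs with finitely many scenarios, we find and certify an $O(\varepsilon)$-optimal solution in $\lceil(2GR/\varepsilon)^2\rceil\exp(O((wR/\varepsilon)^2))$ rounds, whatever the first-stage dimension and the number of scenarios. In each round the subproblems are solved only until their expected bound comes within $\varepsilon$ of the incumbent value. For trees with at most $L\ge2$ leaves whose slopes differ by at most $\Delta$, the exponential factor is $L^{O((\Delta R/\varepsilon)^2)}$. For methods that see the subproblems only through bounds and leaf slopes, no dimension-free bound has an exponent of smaller order. This holds for every prescribed configuration of slopes. For a fixed number $\tau$ of stages with continuous states, the optimal exponent is of order $(wR/\varepsilon)^2(GR/\varepsilon)^{2\tau-4}$. We also give a sampling version and a weaker bound for mixed-integer first stages.

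**Key words.** Stochastic Programming – Mixed-Integer Programming – Decomposition – Branch-and-Cut – Gaussian Width – Oracle Complexity

## 1. Introduction

Sen and Sherali [2006] proposed to decompose a stochastic mixed-integer program (SMIP) by applying branch-and-cut (BAC) to the scenario subproblems and approximating the recourse function from the resulting trees. Each leaf yields a Benders cut that is valid under the branching restrictions of that leaf, so a tree yields a disjunction of cuts. They wanted such a method to work from partial solves and to scale to many scenarios. Their convergence theorem requires first-stage decisions that are extreme points, assumes that the subproblems are eventually solved exactly, and asserts only finiteness. This leaves a basic question. If a small tree suffices for each subproblem at each fixed first-stage decision, how hard can the two-stage problem be?

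The use of trees as dual functions goes back to Wolsey [1981]. Carøe and Tind [1998] and Ralphs and Hassanzadeh [2014] place these functions in a nonconvex master program. Convergent methods for general first stages have also been built from scaled cuts (van der Laan and Romeijnders [2024]), nonlinear cuts (Ahmed, Cabral, and da Costa [2022], Deng and Xie [2024]), and nonlinear dual decomposition (Zhang and Jiang [2026]).

The worst-case bounds known to us for general mixed-integer recourse are exponential in the dimension $n$ of the linking variables. Zhang and Sun [2022] obtain order $\varepsilon^{-n}$ iterations for a fixed horizon and show that their algorithms can need about as many. The bounds of Leclère [2026] for randomized forward passes are of order $\varepsilon^{-(n+1)}$. Dimension-free bounds are available under convexity (Nemirovski et al. [2009], Lan and Zhou [2021], Barros et al. [2026]).

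We show that the trees contain enough information to remove the dimension from these bounds. The governing quantity is the Gaussian width $w$ of the set of leaf slopes. It is zero for continuous recourse, and it is at most $\Delta\sqrt{2\ln L}$ for $L$ slopes within distance $\Delta$ of each other. Our results assume bounded leaf slopes and are as follows.

- For a convex first stage of radius $R$, integer recourse multiplies the iteration bound of the subgradient method by $\exp(O((wR/\varepsilon)^2))$. Partial solves suffice (Proposition 5). With sampling, the total number of solves is also independent of the number of scenarios (Proposition 6).
- For a mixed-integer first stage, $O(1)\cdot(2HL)^{O((\Delta R/\varepsilon)^2)}$ runs of an ordinary Benders procedure suffice, provided that each run takes at most $H$ iterations (Proposition 7).
- The first bound extends to multistage programs with continuous states (Proposition 8). For each fixed number of stages, its exponent is optimal up to a constant factor among dimension-free bounds in the oracle model (Proposition 9). Under the Gap Exponential Time Hypothesis, the two-stage exponent $(\Delta R/\varepsilon)^2\ln L$ is also optimal for explicitly given instances (Proposition 10).

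Our method selects one leaf from each tree by consulting a *guide point*, and then proceeds as if the problem were convex. The guide point moves by a deterministic walk whose steps come from the leaves that were not selected.

Several ingredients are borrowed. Guessing a discrete choice at each step of a dimension-free method appears in clustering (Bădoiu, Har-Peled, and Indyk [2002]). Our derandomization adapts kernel herding (Chen, Welling, and Smola [2010]). Eldan [2018] uses the Gaussian width of a set of gradients as a complexity measure in another setting, and our use of the width rests on a theorem of Talagrand [1987].

Section 2 develops the method for a single subproblem. Section 3 treats stochastic programs, and Section 4 proves the lower bounds.

## 2. Decomposition in the deterministic case

Consider the problem of finding $F^*=\inf_{x\in X}F(x)$, where
$$F(x)=c^\top x+\operatorname{Min}\{g^\top y\mid Wy\ge r-Tx,\ y\in Y\}. \tag{1}$$
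The set $Y$ is defined by linear constraints and by binary or general integer restrictions. We assume that $F$ is finite on $X$. Except in §3.2, $X\subseteq\Re^n$ is compact and convex. We translate it so that $0\in X$, and let $R>0$ satisfy $\|x\|\le R$ on $X$. Norms are Euclidean unless indicated. We fix $\varepsilon>0$ and put $\rho=\varepsilon/2$.

For a finite set $\Gamma$, write $h_\Gamma(d)=\max_{\gamma\in\Gamma}\gamma^\top d$. Sums of sets are Minkowski sums, so that $h_{\Gamma+\Gamma'}=h_\Gamma+h_{\Gamma'}$.

### 2.1. The information in a BAC tree

Fix $x\in X$ and apply BAC to the subproblem in (1), stopping at any time. As in Sen and Sherali [2006], cutting planes are valid in the $(x,y)$ space and are appended to $(T,W,r)$, and artificial variables keep the node LPs feasible. Let $\theta_q$ be the multipliers of the linking rows in a dual feasible solution at leaf $q$. By weak duality, that solution gives an affine function $\ell_q(z)$, with slope $c-T^\top\theta_q$, that bounds the total cost in leaf $q$ from below for every $z\in X$. The leaves cover all integer solutions, so $F(z)\ge\min_q\ell_q(z)$. This is disjunction (17) of Sen and Sherali.

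Let $v=\min_q\ell_q(x)$, and let $\Gamma$ be the set of slopes. Then
$$F(z)\ge v-h_\Gamma(x-z),\qquad\forall z\in X. \tag{2}$$
For any function $F$, we call a pair $(v,\Gamma)$ satisfying (2), with $\Gamma$ finite, a *certificate* at $x$. Its *gap* is $F(x)-v$.

We assume throughout that the slopes have norm at most $G>0$. In a tree without cutting planes, a penalized artificial variable in each linking row bounds $\theta_q$ and so provides such a $G$. Exact certificates with bounded slopes force $F$ to be Lipschitz. Exact solves of a discontinuous recourse function are therefore covered only after penalization.

The *Gaussian width* of $\Gamma$ is $w(\Gamma)=E\,h_\Gamma(\xi)$, where $\xi$ is a standard normal vector. It is invariant under isometries, does not increase under orthogonal projection, and satisfies $w(\sum_j\mu_j\Gamma_j)=\sum_j\mu_jw(\Gamma_j)$ for $\mu_j\ge0$. If $\Gamma$ has diameter $\Delta$, then
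$$\Delta/\sqrt{2\pi}\le w(\Gamma)\le\Delta\sqrt{2\ln|\Gamma|}. \tag{3}$$
If $\Gamma_1,\dots,\Gamma_N$ consist of vectors of norm at most $G$, then
$$w(\Gamma_1\cup\dots\cup\Gamma_N)\le\max_kw(\Gamma_k)+G\sqrt{2\ln N}. \tag{4}$$
The first inequality in (3) is the width of a two-point set. The other inequalities follow from Gaussian concentration and the usual bound on a maximum of sub-Gaussian variables (Boucheron, Lugosi, and Massart [2013]).

We also use the following theorem of Talagrand [1987]; see also Talagrand [2005, Section 2.1]. *There is a universal constant $C_0$ such that, for every finite $A\subseteq\Re^n$ containing $0$, there are nonzero vectors $a_1,\dots,a_m$ with*
$$A\subseteq\operatorname{conv}\{0,a_1,\dots,a_m\},\qquad\|a_i\|\sqrt{\ln(i+1)}\le C_0\,w(A)\quad\forall i. \tag{5}$$

### 2.2. Selecting a leaf with a guide point

If an optimal solution $x^*$ were known, the slope attaining $h_\Gamma(x-x^*)$ would give a linear cut that is valid at $x^*$. We substitute an arbitrary guide point $u\in\Re^n$ for $x^*$ and keep track of the resulting error.

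Let $M=\lceil(2GR/\varepsilon)^2\rceil$. A *run guided by $u$* starts at $x_1=0$. For $t=1,\dots,M$, it obtains a certificate $(v_t,\Gamma_t)$ at the trial point $x_t$ and sets
$$\gamma_t\in\operatorname*{argmax}_{\gamma\in\Gamma_t}\gamma^\top(x_t-u),\qquad x_{t+1}=P_X\Big(x_t-\frac{R}{G\sqrt M}\,\gamma_t\Big), \tag{6}$$
where $P_X$ is the projection onto $X$. The *error set* of the run is
$$A=\frac1M\sum_{t=1}^M(\gamma_t-\Gamma_t).$$
It contains $0$, and its width is the average of the widths $w(\Gamma_t)$.

**Proposition 1.** *For every $z\in X$,*
$$\frac1M\sum_{t=1}^Mh_{\Gamma_t}(x_t-z)\le\rho+h_A(z-u).$$

*Proof.* Subadditivity and the choice of $\gamma_t$ give
$$h_{\Gamma_t}(x_t-z)\le\gamma_t^\top(x_t-u)+h_{\Gamma_t}(u-z)=\gamma_t^\top(x_t-z)+h_{\gamma_t-\Gamma_t}(z-u). \tag{7}$$
With $\sigma=R/(G\sqrt M)$, the standard estimate for a projected step is
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\sigma\gamma_t^\top(x_t-z)+\sigma^2G^2.$$
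Summing over $t$ shows that $\frac1M\sum_t\gamma_t^\top(x_t-z)\le GR/\sqrt M\le\rho$. Averaging (7) completes the proof. □

We say that the run *covers* $z$ if $h_A(z-u)\le\rho$. By (2) and Proposition 1, a covered point satisfies $F(z)\ge\min_tv_t-\varepsilon$. It remains to cover $X$ with few runs, although each error set is revealed only after its guide point has been chosen.

### 2.3. Moving the guide point

For $\lambda>0$, let $K(u,z)=\exp(-\lambda\|u-z\|^2)$. A *$\lambda$-jump* for $A$ is a finitely supported random vector $b$ such that
$$E\exp\big(\lambda(2b^\top d-\|b\|^2)\big)\ge2\qquad\text{whenever }h_A(d)>\rho. \tag{8}$$
Taking $d=z-u$, we see that $E\,K(u+b,z)\ge2K(u,z)$ for every point $z$ that the run fails to cover.

**Proposition 2.** *(a) If $0\in A$ and $w(A)\le w$, where $w>0$, then $A$ has a $\lambda$-jump for $\lambda=3(C_0w/\rho)^2$.*

*(b) Suppose that $A=\sum_j\mu_jA_j$ is a convex combination of sets, each consisting of at most $L$ vectors of norm at most $\Delta$, where $\Delta>0$. Then $A$ has a $\lambda$-jump for $\lambda=(\Delta/\rho)^2\ln(2L)$.*

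*Proof.* (a) Take the vectors in (5). Let $b=\rho a_i/\|a_i\|^2$ with probability $1/(i(i+1))$, and let $b=0$ with the remaining probability. If $h_A(d)>\rho$, then $a_i^\top d>\rho$ for some $i$. For that outcome,
$$\lambda(2b^\top d-\|b\|^2)\ge\lambda\rho^2/\|a_i\|^2\ge3\ln(i+1).$$
Its contribution to the expectation in (8) is at least $(i+1)^2/i\ge2$.

(b) Choose $j$ with probability $\mu_j$, choose $a$ uniformly from $A_j$, and let $b=\rho a/\Delta^2$. Then $2b^\top d-\|b\|^2\ge(\rho/\Delta^2)(2a^\top d-\rho)$. Keep only a maximizer of $a^\top d$ in each $A_j$ and apply Jensen's inequality. If $h_A(d)>\rho$, the expectation in (8) is at least
$$\frac1L\exp\Big(\frac{\lambda\rho}{\Delta^2}\big(2h_A(d)-\rho\big)\Big)\ge\frac1L\exp\Big(\frac{\lambda\rho^2}{\Delta^2}\Big)=2.\qquad\square \tag{9}$$

These jumps suggest a random walk that either jumps or returns to the origin, each with probability $1/2$. A lower bound on $F^*$ requires that all points of $X$ be covered together, so we derandomize the walk. The resulting method is stated in Figure 1.

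---

- **0. Initialize.** Let $\lambda$ and $N$ be given. Put $u_1=0$, $D_1\equiv0$, and $k=1$.
- **1. Perform a run.** Carry out the run guided by $u_k$, and let $A_k$ be its error set. If $k=N$, stop.
- **2. Move the guide point.** Let $b_k$ be a $\lambda$-jump for $A_k$. Let $\pi_k$ be the equal mixture of the point mass at $0$ and the distribution of $u_k+b_k$. Choose $u_{k+1}$ to minimize $D_k$ over the finite support of $\pi_k$, and put
$$D_{k+1}(z)=D_k(z)+K(u_{k+1},z)-E_{u\sim\pi_k}K(u,z).$$
Increase $k$ by one and return to Step 1.

**Fig. 1.** The guided BAC algorithm

---

**Proposition 3.** *Suppose that each error set has a $\lambda$-jump and that $N\ge16e^{2\lambda R^2}$. Then every $z$ with $\|z\|\le R$ satisfies $h_{A_k}(z-u_k)\le\rho$ for some $k\le N$.*

*Proof.* For the analysis, perform Step 2 also when $k=N$. The Gaussian kernel is positive definite, so $K(u,z)=\langle\phi(u),\phi(z)\rangle$ for a map $\phi$ into the unit sphere of a Hilbert space. Put
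$$e_k=\phi(u_{k+1})-E_{u\sim\pi_k}\phi(u),\qquad m_k=\sum_{j<k}e_j.$$
Then $D_k(z)=\langle m_k,\phi(z)\rangle$. Since $0\le K\le1$, we have $\|e_k\|^2\le2$. The choice of $u_{k+1}$ gives
$$\langle m_k,e_k\rangle=D_k(u_{k+1})-E_{u\sim\pi_k}D_k(u)\le0.$$
Hence $\|m_{N+1}\|^2\le2N$, and so $D_{N+1}(z)\ge-\sqrt{2N}$ for all $z$.

Now suppose that $\|z\|\le R$ and that $h_{A_k}(z-u_k)>\rho$ for every $k\le N$. Let $\kappa=e^{-\lambda R^2}$, so that $K(0,z)\ge\kappa$. By (8),
$$E_{u\sim\pi_k}K(u,z)\ge\kappa/2+K(u_k,z),\qquad k=1,\dots,N.$$
The definition of $D_{N+1}$ then telescopes to give
$$D_{N+1}(z)\le K(u_{N+1},z)-K(u_1,z)-N\kappa/2\le1-2\sqrt N,$$
where we used $\kappa\sqrt N\ge4$. Thus $(2-\sqrt2)\sqrt N\le1$, which contradicts $N\ge16$. □

Let $v_{\min}$ be the least bound $v_t$ obtained in any of the runs.

**Proposition 4.** *Let the slope sets be arbitrary finite sets of vectors of norm at most $G$, possibly depending on the whole history of the algorithm. Suppose that one of the following holds.*

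*(a) Every slope set has width at most $w$.*

*(b) Every slope set is given as a convex combination of sets with at most $L$ elements and diameter at most $\Delta$.*

*Then the algorithm can be run with*
$$N\le\exp\big(C(wR/\varepsilon)^2\big)\ \text{ in case (a)},\qquad N\le\big\lceil16(2L)^{8(\Delta R/\varepsilon)^2}\big\rceil\ \text{ in case (b)}, \tag{10}$$
*where $C$ is a universal constant, so that for each $z\in X$ some run satisfies*
$$\frac1M\sum_{t=1}^Mh_{\Gamma_t}(x_t-z)\le\varepsilon. \tag{11}$$
*If the pairs $(v_t,\Gamma_t)$ are certificates for $F$, then $F^*\ge v_{\min}-\varepsilon$.*

*Proof.* In case (a), first suppose that $\sqrt{2\pi}\,wR\le\rho$. By (3), the elements of $A_1$ have norm at most $\sqrt{2\pi}\,w$. The first run then covers $X$, and $N=1$ suffices. Otherwise $(wR/\varepsilon)^2>1/(8\pi)$. Propositions 2(a) and 3 apply with $N\le17\exp(24C_0^2(wR/\varepsilon)^2)$, so we may take $C=24C_0^2+8\pi\ln17$.

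In case (b), select $\gamma_t$ in (6) summand by summand. If $\Delta=0$, one run covers $X$. Otherwise each error set has the form required by Proposition 2(b), and Proposition 3 gives the stated $N$.

In both cases Proposition 1 yields (11). Averaging (2) over the run gives the last assertion. □

*Remark 1.* For singleton slope sets, Proposition 4 is the usual guarantee of the subgradient method. For one fixed symmetric slope set, it is essentially the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [1986], which bounds the number of translates of a convex body needed to cover a ball. Decomposition requires the present version, in which the body changes with every trial point.

*Remark 2.* In case (b) the method is explicit, since the jumps are multiples of differences of leaf slopes. Apart from subproblem solves and projections, it uses a number of arithmetic operations and exponentials that is polynomial in $N$, $M$, $L$, $n$, and the number of summands. In case (a) we count only subproblem solves and make no claim about the cost of finding the vectors in (5).

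### 2.4. Two illustrations

The first example shows that the leaves other than the optimal one are indispensable. Let $X=[-n^{-1/2},n^{-1/2}]^n$, let $z$ be an unknown vertex of $X$, and let
$$F(x)=\operatorname{Min}\Big\{\frac y2+\frac1{\sqrt n}\sum_is_i\ \Big|\ s_i\ge|x_i-z_i|-\frac{2y}{\sqrt n}\ \ \forall i,\ \ s\ge0,\ \ y\text{ binary}\Big\}.$$
Then $F(x)=\min\{1/2,\,1-z^\top x\}$. Branching on $y$ gives the slopes $0$ and $-z$, so $L=2$ and $G=\Delta=R=1$ for all $n$.

If $z^\top x<1/2$, the optimal value is $1/2$, the optimal solution is $(y,s)=(1,0)$, and the optimal leaf has slope $0$. None of these depends on $z$. For fixed $x$ and uniformly random $z$, Hoeffding's inequality gives $P(z^\top x\ge1/2)\le e^{-n/8}$. A method that uses only this information therefore needs $e^{\Omega(n)}$ solves to find a $1/4$-optimal point. The fathomed leaf reveals $z$ at once.

The second example shows that small trees at each point need not combine into one small tree. Let $X=\{x\ge0\mid\sum_ix_i\le1\}$ and
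$$F(x)=\operatorname{Min}\Big\{\eta\ \Big|\ \eta\ge x_i-y_i\ \ \forall i,\ \ \sum_iy_i\le1,\ \ \eta\ge0,\ \ y\text{ binary}\Big\}.$$
This is the second largest coordinate of $x$. At any $x$, branching on the index of a largest coordinate gives an exact certificate with two leaves.

Now suppose that one leaf contains two unit vectors $y=\mathbf e_i$ and $y=\mathbf e_j$. Its LP admits $x=y=(\mathbf e_i+\mathbf e_j)/2$ with $\eta=0$, whereas $F(x)=1/2$. A single tree with error below $1/2$ throughout $X$ therefore needs $n$ leaves. Proposition 4 applies with $L=2$.

## 3. Decomposition in the stochastic case

We now let $F(x)=E[f(x,\tilde\omega)]$, where $f(\cdot,\omega)$ has the form (1) and any of the data may depend on the scenario $\omega$. The first-stage cost is included in $f$.

### 3.1. Two-stage programs with a convex first stage

Suppose first that there are finitely many scenarios, with probabilities $p(\omega)$. A *round* at $x$ consists of one partial solve for each scenario, and these solves may proceed in parallel. If they give certificates $(v(\omega),\Gamma(\omega))$, then
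$$v=\sum_\omega p(\omega)v(\omega),\qquad\Gamma=\sum_\omega p(\omega)\Gamma(\omega) \tag{12}$$
is a certificate for $F$. The size of $\Gamma$ may be exponential in the number of scenarios, but its width is the expected width of one tree. The selection in (6) is made separately in each scenario.

Let $V$ be the cost of the best feasible solution of the two-stage problem found so far, including any found in the current round. Initially $V=\infty$. Given $\delta\ge0$, the *cutoff rule* ends a round as soon as $v\ge V-\delta$. Solving every subproblem to within $\delta$ always meets this rule. At a poor trial point, the root LPs alone may meet it.

**Proposition 5.** *Let $X$ be convex, let the scenario set be finite, and apply the algorithm of Figure 1 with the cutoff rule. Suppose that in every round the slopes have norm at most $G$ and $\sum_\omega p(\omega)w(\Gamma(\omega))\le w$. Then, after at most*
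$$\big\lceil(2GR/\varepsilon)^2\big\rceil\,\exp\big(C(wR/\varepsilon)^2\big)$$
*rounds, the method has a feasible solution and a valid lower bound whose values differ by at most $\varepsilon+\delta$. If the width assumption is replaced by the assumption that each tree has at most $L$ leaves, with slopes within distance $\Delta$ of each other, the same conclusion holds after at most*
$$\big\lceil(2GR/\varepsilon)^2\big\rceil\,\big\lceil16(2L)^{8(\Delta R/\varepsilon)^2}\big\rceil$$
*rounds.*

*Proof.* Proposition 4 applies to (12), so $v_{\min}-\varepsilon$ is a lower bound. At the end of the round that produced $v_{\min}$, we had $V\le v_{\min}+\delta$. The value $V$ never increases. □

We may always take $\Delta\le2G$. For fixed $GR/\varepsilon$, the total number of tree nodes is thus polynomial in $L$ and linear in the number of scenarios. Sampling removes the dependence on the number of scenarios, at the price of a probabilistic guarantee.

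**Proposition 6.** *Let $X$ be convex, and let $\tilde\omega$ have any distribution from which independent samples can be drawn. Suppose that $F$ is finite and attains its minimum, and that $\varepsilon\le GR$. Suppose that each solve returns, measurably, a certificate with gap at most $\varepsilon$, slopes of norm at most $G$, and width at most $w$. Let $N$ be as in Proposition 4(a), let $0<\alpha<1$, and put*
$$B=\big\lceil18(GR/\varepsilon)^2\ln(4MN/\alpha)\big\rceil.$$
*Then $2BMN$ subproblem solves suffice to find $\hat x\in X$ with $F(\hat x)\le F^*+6\varepsilon$, with probability at least $1-\alpha$.*

*Proof.* Run the algorithm, using at each trial point the average of the certificates for $B$ fresh scenarios. Then draw one more batch of $B$ scenarios and solve them at all $MN$ trial points. Return a point $\hat x$ with the least average bound on this last batch.

Let $x^*$ be optimal, and put $Y(x,\omega)=f(x,\omega)-f(x^*,\omega)$. The certificates at $x$ and at $x^*$ show that $|Y|\le2GR+\varepsilon\le3GR$. Each trial point is independent of both batches used at it. By Hoeffding's inequality and a union bound, all $2MN$ batch averages of $Y$ are within $\varepsilon$ of their conditional means with probability at least $1-\alpha$. Assume that this event occurs.

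Inequality (11) holds for every realization, so some trial point has $h_{\Gamma_t}(x_t-x^*)\le\varepsilon$. By (2) and the bound on the gaps, $Y(x_t,\cdot)$ averages at most $2\varepsilon$ on the batch drawn at $x_t$. Hence $F(x_t)-F^*\le3\varepsilon$. On the last batch, the average of $Y(\hat x,\cdot)$ exceeds that of $Y(x_t,\cdot)$ by at most $\varepsilon$. Therefore $F(\hat x)\le F(x_t)+3\varepsilon\le F^*+6\varepsilon$. □

### 3.2. Integer variables in the first stage

Return to finitely many scenarios, and let $X$ be any nonempty compact set with $\|x\|\le R$ on $X$. This includes the binary first stage of Sen and Sherali. We replace the subgradient steps by an ordinary Benders procedure.

A *Benders run guided by $u$* starts at any $x_1\in X$. At $x_t$ it performs a round under the cutoff rule and selects $\gamma_t$ as in (6). It then takes for $x_{t+1}$ a solution of the master program
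$$\operatorname{Min}\{\eta\mid\eta\ge v_s+\gamma_s^\top(x-x_s),\ s=1,\dots,t,\ \ x\in X\}. \tag{13}$$
The run stops when the value of (13) is at least $\min_{s\le t}v_s-\rho$. Until then, $\|x_{t+1}-x_s\|>\rho/G$ for all $s\le t$, so the run is finite. Its cuts need not be valid, and they are discarded when the guide point moves. The integer restrictions of the two stages never appear in the same program.

**Proposition 7.** *Suppose that each tree has at most $L$ leaves, with slopes of norm at most $G$ and within distance $\Delta>0$ of each other. Suppose also that each Benders run takes at most $H$ rounds. Then $\lceil16(2HL)^{8(\Delta R/\varepsilon)^2}\rceil$ Benders runs give a feasible solution and a valid lower bound whose values differ by at most $\varepsilon+\delta$.*

*Proof.* Take $A=\bigcup_t(\gamma_t-\Gamma_t)$ as the error set of a run. For each $z\in X$, the stopping rule gives an index $s$ with $v_s+\gamma_s^\top(z-x_s)\ge v_{\min}-\rho$. By (2) and (7),
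$$F(z)\ge v_{\min}-\rho-h_A(z-u).$$
Thus a covered point again satisfies $F(z)\ge v_{\min}-\varepsilon$.

To obtain a jump, choose $t$ uniformly and apply the construction of Proposition 2(b) to $\gamma_t-\Gamma_t$. This replaces the factor $1/L$ in (9) by $1/(HL)$, so it gives a $\lambda$-jump for $\lambda=(\Delta/\rho)^2\ln(2HL)$. Proposition 3 uses no other property of the error sets, and hence the runs cover $X$. The cutoff rule gives $V\le v_{\min}+\delta$. □

The parameter $H$ carries the difficulty of the first-stage integer variables and may be exponential in their number. Such growth is unavoidable in the oracle model even for convex objectives (Basu et al. [2023]).

### 3.3. Multistage programs

Consider a finite scenario tree with $\tau\ge2$ stages. A node $i$ before the last stage receives a state $s$ from its parent and chooses a state $x\in X_i$. Each $X_i$ is compact and convex, contains $0$, and lies in the ball of radius $R$. The cost-to-go functions are
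$$V_i(s)=\inf_{x\in X_i}\Big\{f_i(s,x)+\sum_jp_{ij}V_j(x)\Big\},$$
where $j$ ranges over the children of $i$ and the $p_{ij}$ are transition probabilities. At the last stage $V_i(s)=f_i(s)$, and at the root $s$ is absent.

Each $f_i$ has the form (1) in the argument $(s,x)$ and is finite on the product of the state sets. Thus the integer variables are local to a stage, and state equations are imposed through penalties. Stagewise independence is not assumed. Put
$$\Lambda=(wR/\varepsilon)^2(GR/\varepsilon)^{2\tau-4}.$$

**Proposition 8.** *Let $\varepsilon\le GR$. Suppose that each solve of a stage problem at a fixed $(s,x)$ returns a certificate with gap at most $\varepsilon/(2\tau)$, slopes of norm at most $G$, and width at most $w$. Then an $\varepsilon$-optimal first-stage decision can be found and certified while solving the problem of each node at most*
$$\big\lceil(8\tau GR/\varepsilon)^2\big\rceil^{\tau-1}\exp\big((C'\tau)^{2\tau-2}\Lambda\big)$$
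*times, where $C'$ is a universal constant.*

*Proof.* Let $\delta=\varepsilon/(2\tau)$. By backward induction on the stage $t$ of node $i$, we construct a certificate for $V_i$ at any given $s$. Its slopes will have norm at most $G$, its gap will be at most $(2\tau-2t+1)\delta$, and its width will be at most a number $w_t\ge w$. For $t=\tau$, one solve suffices and $w_\tau=w$.

For $t<\tau$, apply the algorithm on $X_i$ with accuracy $\delta$. At a trial point $x$, obtain a certificate $(v^\circ,\Gamma^\circ)$ for $f_i$ at $(s,x)$. Let $\Gamma'$ and $\Gamma''$ be the projections of $\Gamma^\circ$ onto the $s$ and $x$ coordinates. Recursively obtain certificates $(v_j,\Gamma_j)$ for the children at $x$, and put
$$v=v^\circ+\sum_jp_{ij}v_j,\qquad\Gamma=\Gamma''+\sum_jp_{ij}\Gamma_j.$$
For every parent state $s'$ and every $z\in X_i$,
$$f_i(s',z)+\sum_jp_{ij}V_j(z)\ge v-h_{\Gamma'}(s-s')-h_\Gamma(x-z). \tag{14}$$
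The sets $\Gamma$ are the slope sets passed to the algorithm. Their elements have norm at most $2G$, and their widths are at most $\bar w_{t+1}=w+w_{t+1}$. Proposition 4 therefore applies with $N_t$ runs of length $M'=\lceil(4GR/\delta)^2\rceil$, where
$$\ln N_t\le C(\bar w_{t+1}R/\delta)^2.$$

Average the sets $\Gamma'$ along each run, and let $\Gamma^*$ be the union of these $N_t$ averages. Given $z$, average (14) over a run satisfying (11) with accuracy $\delta$. The left side of (14) is then seen to be at least $v_{\min}-\delta-h_{\Gamma^*}(s-s')$. Hence $(v_{\min}-\delta,\Gamma^*)$ is a certificate for $V_i$ at $s$, and its slopes have norm at most $G$.

At the trial point attaining $v_{\min}$, the objective of node $i$ is at most $v_{\min}+\delta+(2\tau-2t-1)\delta$. This gives the required gap. At the root, the same estimate shows that this trial point is within $(2\tau-1)\delta\le\varepsilon$ of the lower bound $v_{\min}-\delta$.

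By (4), we may take $w_t=w+G\sqrt{2\ln N_t}$. Let $C_1=1+\sqrt{2C}$. Since $2w\le\bar w_{t+1}$ and $GR/\delta\ge4$, we have
$$\bar w_t\le C_1(GR/\delta)\,\bar w_{t+1},\qquad\bar w_\tau=2w.$$
Summing a geometric series gives
$$\sum_{t<\tau}\ln N_t\le8C(wR/\delta)^2(C_1GR/\delta)^{2\tau-4}\le(C'\tau)^{2\tau-2}\Lambda,$$
with $C'=\max\{\sqrt{32C},2C_1\}$. Finally, the problem of each node is solved at most $\prod_{t<\tau}(M'N_t)$ times. □

## 4. Lower bounds

### 4.1. Methods that use certificates

A *certificate method* knows the feasible sets and the scenario tree, and learns about the costs only by requesting certificates at points of its choice. It may be randomized and may perform unlimited computation between requests. The certificate returned at each point is specified as part of the instance.

We use the classical device of hiding an optimal solution from an oracle (Nemirovski and Yudin [1983]). The construction starts from an arbitrary slope set, so the width is the correct parameter for every configuration of slopes.

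**Proposition 9.** *Let $\Gamma\subseteq\Re^d$ be a finite set of vectors of norm at most $G$, with width $w>0$. Let $\tau\ge2$ and $0<\varepsilon\le\min\{wR/(5\sqrt d),\,GR/20\}$. Put*
$$n=\lfloor(wR/(5\varepsilon))^2\rfloor,\qquad S=\lfloor(GR/(20\varepsilon))^2\rfloor,\qquad n_1=nS^{\tau-2}\ge\frac{\Lambda}{50\cdot800^{\tau-2}}.$$
*There is a family of $\tau$-stage SMIPs with finitely many scenarios and first-stage dimension $n_1$ that has the following properties.*

*(a) The state sets are cubes of radius $R$.*

*(b) Every certificate is exact and comes from a branch-and-bound tree with at most $|\Gamma|$ leaves. Its slopes have norm at most $2G$ and form either a singleton or a congruent copy of $\Gamma$.*

*(c) Suppose that a certificate method returns an $\varepsilon$-optimal first-stage decision with probability at least $1/2$ on every member of the family. Then, in the worst case, it requests certificates at no fewer than $\frac12e^{n_1/128}-1$ different first-stage decisions.*

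*Proof.* Let $\beta=w/\sqrt n$. The definition of $n$ gives $n\ge d$ and
$$5\varepsilon\le\beta R\le5\sqrt2\,\varepsilon. \tag{15}$$
Let $\mathcal C_m=[-R/\sqrt m,R/\sqrt m]^m$. Call a finite set $Z\subseteq\Re^m$ *admissible* if its elements have norm at most $2\beta$, if $h_Z\ge0$, and if $h_Z(z)\ge\beta R/2$ at every vertex $z$ of $\mathcal C_m$. We build the stages backwards so that each expected cost-to-go function is $-h_Z$ for an admissible $Z$.

*The last stage.* Let $O$ be a uniformly random linear isometry from $\Re^d$ into $\Re^n$, and let $\xi$ be standard normal in $\Re^n$. By rotational invariance,
$$E\,h_{-O\Gamma}(x)=\|x\|\,w/E\|\xi\|.$$
Since $\sqrt{2n/\pi}\le E\|\xi\|\le\sqrt n$, this mean lies between $\beta\|x\|$ and $1.26\beta\|x\|$. The functions $h_{-O\Gamma}$ are $G$-Lipschitz, so the law of large numbers holds uniformly on the unit sphere. Hence there are $O_1,\dots,O_J$ for which $Z=-\frac1J\sum_jO_j\Gamma$ satisfies
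$$\beta\|x\|/2\le h_Z(x)\le2\beta\|x\|,\qquad\forall x.$$
This set is admissible.

Give the last stage $J$ equally likely outcomes. Write $\Gamma=\{\gamma_q\}$. At $x\in\mathcal C_n$, outcome $j$ has cost
$$\operatorname{Min}\Big\{\eta\ \Big|\ \eta\ge(O_j\gamma_q)^\top x-2GR(1-y_q)\ \ \forall q,\ \ \sum_qy_q=1,\ \ y\text{ binary}\Big\}. \tag{16}$$
This equals $\min_q(O_j\gamma_q)^\top x$, so the expected cost is $-h_Z(x)$. Branching successively on $y_1,y_2,\dots$ gives $|\Gamma|$ feasible leaves and an exact certificate with slope set $O_j\Gamma$.

*Intermediate stages.* Suppose that the expected cost-to-go from $x\in\mathcal C_m$ is $-h_Z(x)$, with $Z$ admissible. Let the preceding state $s\in\mathcal C_{Sm}$ consist of blocks $s_1,\dots,s_S\in\Re^m$. Draw $i$ uniformly from $\{1,\dots,S\}$, and charge $h_Z(x-\sqrt S\,s_i)$ for the choice of $x$. This cost is the value of an LP. By (15), its slopes in $(s,x)$ have norm at most $2\beta\sqrt{2S}\le G$.

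Subadditivity gives
$$\min_{x\in\mathcal C_m}\big\{h_Z(x-\sqrt S\,s_i)-h_Z(x)\big\}=-h_Z(\sqrt S\,s_i),$$
with the minimum attained at $x=\sqrt S\,s_i\in\mathcal C_m$. The average over $i$ is $-h_{Z'}(s)$, where $Z'=S^{-1/2}(Z\times\dots\times Z)$. The set $Z'$ is admissible, because $\sqrt S\,s_i$ is a vertex of $\mathcal C_m$ whenever $s$ is a vertex of $\mathcal C_{Sm}$. After $\tau-2$ such steps we have an admissible set $Z\subseteq\Re^{n_1}$.

*The hidden vertex.* For a vertex $z$ of $\mathcal C_{n_1}$, let
$$Z_z=\{0\}\cup\{a\in Z\mid a^\top z\le\beta R/4\}.$$
Let the first-stage cost be $h_{Z_z}(x)$, again the value of an LP. When $\tau=2$, append this LP to every scenario subproblem instead, which gives a problem of the form in §3.1. Doing so translates each slope set by a vector of norm at most $2\beta\le G$. In either case the total objective is $F_z=h_{Z_z}-h_Z$, and
$$F_z(z)\le\beta R/4-\beta R/2<-\varepsilon.$$

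Let $a(x)$ be the first maximizer of $a^\top x$ over $Z$ in a fixed order. Say that $x$ *misses* $z$ if $a(x)^\top z\le\beta R/4$. In that case $F_z(x)=0$, so $x$ is not $\varepsilon$-optimal. Moreover, the LP for $h_{Z_z}$ then has an optimal dual solution giving the certificate $(h_Z(x),\{a(x)\})$. We specify that this certificate, which does not depend on $z$, is returned. At other points any optimal dual solution is used.

For fixed $x$ and a uniformly random vertex $z$, Hoeffding's inequality shows that $x$ fails to miss $z$ with probability at most
$$\exp\Big(-\frac{(\beta R/4)^2}{2(2\beta)^2R^2/n_1}\Big)=e^{-n_1/128}.$$

Consider a method that requests certificates at no more than $Q$ first-stage decisions. Fix its random choices, and answer every request as if the point missed $z$, stopping if the budget is exceeded. The requested points and the output form a set of at most $Q+1$ points that does not depend on $z$. If all of them miss $z$, the true execution is identical and fails. The success probability, averaged over $z$ and the random choices, is therefore at most $(Q+1)e^{-n_1/128}$. This proves (c). □

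*Remark 3.* Let $L\ge2$, $d=\lfloor\log_2L\rfloor$, and $\Gamma=\{\pm\Delta/(2\sqrt d)\}^d$. This set has at most $L$ elements, diameter $\Delta$, and width $\Delta\sqrt{d/(2\pi)}$. Take $G=\Delta$, $\tau=2$, and $\varepsilon\le\Delta R/20$. Proposition 9 then gives a lower bound of $\frac12L^{c_1(\Delta R/\varepsilon)^2}-1$ rounds, with a universal $c_1>0$. Thus both exponents in Proposition 5 have the correct order.

### 4.2. Explicitly given instances

The LPs in Proposition 9 may have exponentially many rows. For explicit instances we use the Gap Exponential Time Hypothesis (Gap-ETH) of Dinur [2016] and Manurangsi and Raghavendra [2017]. It asserts that there are constants $\alpha,c_0>0$ with the following property. No algorithm with running time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas in $m$ variables from those in which every assignment violates at least a fraction $\alpha$ of the clauses.

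**Proposition 10.** *Assume Gap-ETH. There is a constant $c_2>0$ such that the following holds for each fixed $L\ge6$. Consider explicitly given two-stage SMIPs whose first-stage set is a polytope of radius at most $R$. Suppose that their subproblems are solved at every $x$ by trees with at most $L$ leaves, with slopes of norm at most $1$ and within distance $\Delta$ of each other. No algorithm approximates the optimal values of all such problems to within $\varepsilon$ in time $L^{c_2(\Delta R/\varepsilon)^2}$ times a polynomial in the input length.*

*Proof.* Given a formula, let $k=\lfloor\log_2(L/3)\rfloor$, and divide the variables into $J=\lceil m/k\rceil$ groups of size at most $k$. Introduce a variable $x_{j\sigma}\ge0$ for each group $j$ and each truth assignment $\sigma$ to that group. Impose $\sum_\sigma x_{j\sigma}\le1$ for each $j$. We may take $R^2=J$.

The scenarios are the clauses, with equal probabilities. The cost of a clause is the minimum of $1-x_{j\sigma}$ over the pairs $(j,\sigma)$ that make one of its literals true. There are at most $3\cdot2^k\le L$ such pairs. A formulation like (16) gives the required trees, with $\Delta=\sqrt2$.

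If the formula is satisfiable, then $F^*=0$. In the other case, take any feasible $x$. Give group $j$ the assignment $\sigma$ with $x_{j\sigma}>1/2$ if there is one, and an arbitrary assignment otherwise. Every clause violated by the resulting assignment costs at least $1/2$. Hence $F^*\ge\alpha/2$.

Accuracy $\varepsilon=\alpha/5$ separates the two cases. Since $\log_2L\le4k$, the supposed algorithm would take time at most $2^{200c_2(m+k)/\alpha^2}$ times a polynomial in $m$. This contradicts Gap-ETH when $c_2<c_0\alpha^2/200$. □

## 5. Conclusions

For a convex first stage and bounded leaf slopes, the Gaussian width of the slopes determines the dimension-free complexity of decomposition by BAC trees. In two stages, integer recourse costs a factor $\exp(\Theta((wR/\varepsilon)^2))$ in the worst case. Each further stage multiplies the exponent by a factor of order $(GR/\varepsilon)^2$, up to constants depending on the horizon. The two-stage method has the properties that Sen and Sherali sought: it works from partial solves, and its number of rounds does not grow with the number of scenarios.

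These are worst-case results, and we have not tested the method computationally. In a particular model, $R$, $G$, and $w$ may grow with the dimension, and large penalties on artificial variables can inflate the last two. The two-stage bound improves on bounds of order $\varepsilon^{-n}$ when the dimension is large compared with $(wR/\varepsilon)^2$. It also suggests choosing branching rules and leaf dual solutions so as to keep the slopes close together. We do not know whether the power of $H$ in Proposition 7 is necessary.
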